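# Decay rates of epidemics over exchangeable temporal networks, and optimal containment in the activity-driven model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact SIS Markov chain, with recovery probability in $(0,1)$, over temporal networks with independent and identically distributed snapshots. The snapshots are exchangeable within a bounded number of node types and have a bounded mean transmission matrix, but their edges may be arbitrarily dependent. We show that the epidemic is governed by the subnetworks in which the largest out-degree times the largest in-degree, suitably normalized, is at most of order one. The largest spectral radius among these subnetworks bounds the decay rate from above and, when their edge counts concentrate, also from below. The two bounds differ only by an arbitrarily small error and a constant factor in the degree product. Without concentration, the largest Lyapunov exponent determines the epidemic threshold in the same sense.

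We then consider the activity-driven adaptive SIS model with $\sqrt n\ll m\ll n$ links per activation. For arbitrary activity rates, fixed infection and recovery rates, and adaptation parameters bounded away from zero, we find the decay rate asymptotically in closed form. The two adaptation mechanisms enter through a maximum rather than a sum, and a geometric program asymptotically minimizes the true decay rate.

## 1. Introduction

To contain an epidemic at low cost, one needs to know how its persistence depends on the contacts between individuals, and these contacts change over time. In the activity-driven network [2], a standard model of such contacts, a node is activated at random and briefly connects to $m$ others. Behavioral responses were added to this model in [3] and by Ogura, Preciado, and Masuda [1]. The latter authors bounded the decay rate of the resulting $2^n$-state susceptible-infected-susceptible (SIS) chain by a first-moment argument and minimized the bound by geometric programming. Hota and Gupta [4] corrected the treatment of acceptance rates in that bound. The simulations in [1] show that the bound deteriorates as $m$ grows. This leaves open what the decay rate is, and which allocation of resources minimizes it.

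A first-moment bound sees only the time-averaged network. The following observation suggests what it misses. Suppose that $y$ of the $n$ nodes are infected and that the mean degree is bounded. Nodes with out-degree much larger than $y$ are so rare that, typically, none of them is infected. Nodes with in-degree much larger than $n/y$ are so rare that infecting all of them adds little to $y$. Each level of infection therefore sees its own subnetwork, in which the product of the two degree cutoffs is about $n$.

In this paper, we prove that the best of these subnetworks determines the behavior of the epidemic. We allow every i.i.d. sequence of snapshots that is exchangeable within a bounded number of node types and has a bounded mean matrix. Let $\delta\in(0,1)$ be the recovery rate. Let $r(s)$ be the largest spectral radius of a mean matrix obtained by truncating degrees at a normalized product $s$. Theorem 3.2 shows that the decay rate $\alpha$ satisfies
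$$\min\{1,\,1-\delta+r(1/L)\}-\varepsilon\ \le\ \alpha\ \le\ 1-\delta+r(L)+\varepsilon ,$$
where $L$ does not depend on $n$. The lower bound requires the truncated edge counts to concentrate. Theorem 3.3 locates the threshold without this requirement.

For the activity-driven model, we deduce a formula for random $m$ and bounded contact rates (Corollary 4.2). It excludes certain resonant sizes, such as $m\asymp\sqrt n$ and $m\asymp n$. For constant $m$ with $\sqrt n\ll m\ll n$, and adaptation parameters bounded away from zero, we find the decay rate for arbitrary activity rates (Theorem 4.3). In both settings, we solve the containment problem asymptotically for the true decay rate (Theorem 5.2).

Several other lines of work are close to ours. Thresholds given by products of snapshot matrices were derived in [5, 6] within the individual-based approximation, and the effect of $m$ on the threshold was analyzed in [7] using approximate dynamics. Rigorous branching-process and ODE limits for SIR epidemics spread at random gatherings appear in [8, 9]. Our condition on degrees resembles the structural cutoff of static networks [10], although it arises for a different reason. The proofs use the graphical representation of Harris [11]. They also use fractional-power test functions, which are familiar from populations in random environments [12, 13], and supermultiplicative lower bounds on Lyapunov exponents [14].

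Section 2 introduces the models. Section 3 proves the general theorems, and Section 4 treats the activity-driven model. Section 5 concerns resource allocation, and Section 6 gives examples.

## 2. Problem setting

We first describe the general model and then express the model of [1] in the same terms. Throughout, $V$ is a set of $n$ nodes, $\delta\in(0,1)$, and $q=1-\delta$.

### 2.1. Exchangeable temporal networks

**Definition 2.1.** A *transmission graph* is a random loopless directed graph $G$ on $V$. Let $G_0,G_1,\dots$ be independent copies of $G$. Let $R_t\subset V$ contain each node with probability $q$, independently of everything else. The set of infected nodes evolves by
$$X_{t+1}=(X_t\cap R_t)\cup\{v\notin X_t:\ u\to v\text{ in }G_t\text{ for some }u\in X_t\}.$$

An arc $u\to v$ means that $u$ would infect $v$ if $u$ were infected and $v$ susceptible. The chain need not be monotone, because a recovering node cannot be reinfected in the same step.

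**Definition 2.2.** Partition $V$ into nonempty *types* $V_1,\dots,V_d$ of arbitrary sizes. A random directed graph is *exchangeable* if its law is invariant under all permutations of $V$ that preserve the types.

Give each $v\in V_\tau$ the weight $\omega_v=\omega_\tau=|V_\tau|^{-1/2}$. For any function $h$ on $V$, write $h(S)=\sum_{v\in S}h_v$. Let $x(S)$ be the row vector with entries $x_\tau(S)=\omega(S\cap V_\tau)$. For a directed graph $H$, define the $d\times d$ matrix
$$M(H)_{\tau\sigma}=\omega_\tau\omega_\sigma\,\#\{\text{arcs of }H\text{ from }V_\tau\text{ to }V_\sigma\}.$$
We write $|\cdot|$ for the $\ell_1$ norm of a vector, $\|\cdot\|$ for the sum of the absolute entries of a matrix, and $\rho$ for the spectral radius.

The fraction of $V_\tau$ that lies in $S$ is $x_\tau(S)\omega_\tau$. Hence, if $H$ is exchangeable and $S$ is fixed,
$$E\Big[\sum_{u\in S}\ \sum_{v\in V_\sigma:\,u\to v}\omega_v\ \Big|\ \text{orbit of }H\Big]=(x(S)M(H))_\sigma, \tag{1}$$
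where the orbit is taken under the type-preserving permutations.

**Definition 2.3.** Let $d_H^+(u)$ be the total weight of $u$ and its out-neighbors, and $d_H^-(v)$ that of $v$ and its in-neighbors. We call $H$ *$(k,\ell)$-bounded* if every arc $u\to v$ of $H$ satisfies $d^+_H(u)\le k$ and $d_H^-(v)\le\ell$. The *truncation* $G^{k,\ell}$ consists of the arcs $u\to v$ of $G$ with $d_G^+(u)\le k$ and $d_G^-(v)\le\ell$.

If $G$ is exchangeable, then $G^{k,\ell}$ is exchangeable and $(k,\ell)$-bounded. For a single type, $k\ell\le s$ says that the cutoffs on the sizes of the closed neighborhoods have product at most $sn$.

### 2.2. Activity-driven A-SIS model

**Definition 2.4** ([1], for constant $m$)**.** Node $i$ has an activity rate $a_i$, an adaptation factor $\chi_i$, and an acceptance rate $\pi_i$, all in $(0,1]$. The infection rate is $\beta\in(0,1]$. At each time, the following choices are made independently.

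1. Node $i$ becomes a *host* with probability $a_i$. A host draws a size $m$ from a common law on $\{1,\dots,n-1\}$ and invites $m$ uniformly chosen other nodes, its *guests*.
2. A host $i$ is *outgoing* with probability $\chi_i$. A guest $j$ *accepts* each invitation with probability $\pi_j$.
3. Each ordered pair $(j,i)$ is *open* with probability $\beta$.

An open pair $(j,i)$ is a *push arc* if $j$ is an outgoing host with guest $i$. It is a *pull arc* if $i$ is a host whose guest $j$ accepts. The transmission graph consists of all push and pull arcs.

Only arcs from infected to susceptible nodes affect the chain. Thus a susceptible node $i$ is activated with probability $a_i$, and an infected one with probability $\chi_ia_i$. An infected node $j$ accepts an edge with probability $\pi_j$. For constant $m$, this is exactly the adaptive SIS (A-SIS) model of [1].

## 3. Decay rate

In this section, we state the two general theorems and prove them from an upper and a lower estimate on the dynamics.

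### 3.1. Definition and main results

**Definition 3.1.** The *decay rate* is $\alpha=\max_S\limsup_{t\to\infty}\Pr_S(X_t\ne\emptyset)^{1/t}$, where the subscript is the initial state.

Replacing $\Pr_S(X_t\ne\emptyset)$ by the expected number of infected nodes gives the same number. It is the spectral radius of the transition matrix restricted to nonempty states, which is the quantity studied in [1].

For an exchangeable $H$ with independent copies $H_t$, put $F_t=qI+M(H_t)$ and $\Pi_T=F_0\cdots F_{T-1}$. Define
$$\nu(H)=E\|M(H)-EM(H)\|,\qquad \gamma_H=\lim_{T\to\infty}\tfrac1T E\log\|\Pi_T\|.$$
For an exchangeable $G$ and $s>0$, define
$$r(s)=\max_{k\ell\le s}\rho\big(EM(G^{k,\ell})\big),\qquad \gamma(s)=\max_{k\ell\le s}\gamma_{G^{k,\ell}} .$$

Fix $\varepsilon\in(0,1)$ and $C\ge1$. In this section, the constants $L_0$, $c$, and $K$ depend only on $\varepsilon,d,C,\delta$. The value of $K$ may change from line to line.

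**Theorem 3.2.** There is $L_0$ such that the following hold for all $L\ge L_0$.

(a) Let $G$ be exchangeable with $E\|M(G)\|\le C$. Every epidemic whose transmission graph is contained in $G$ satisfies
$$\alpha\le q+r(L)+\varepsilon .$$

(b) Let $H$ be exchangeable and $(k,\ell)$-bounded, with $E\|M(H)\|\le C$, $k\ell\le1/L$, and $\nu(H)\le 1/L$. Every epidemic whose transmission graph contains $H$ satisfies
$$\alpha\ge\min\{1,\,q+\rho(EM(H))\}-\varepsilon .$$

Containment refers to a coupling of the two graphs, and the transmission graph itself need not be exchangeable. Applying (b) to a truncation that attains $r(1/L)$ gives the two-sided bound in the introduction.

In particular, consider a sequence of exchangeable networks with fixed $d,C,\delta$. Suppose that $\max_{k\ell\le1}\nu(G^{k,\ell})\to0$, and that $r(L)-r(1/L)\to0$ for each fixed $L$. Then
$$\alpha=\min\{1,q+r(1)\}+o(1).$$

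The second theorem makes no assumption on $\nu$.

**Theorem 3.3.** There are $L_0$ and $c>0$ such that the following hold for all $L\ge L_0$ and every exchangeable transmission graph $G$ with $E\|M(G)\|\le C$.

(a) If $\gamma(L)\le-\varepsilon$, then $\Pr_S(X_t\neq\emptyset)\le c^{-1}ne^{-ct}$ for all $S$ and $t$.

(b) If $\gamma(1/L)\ge\varepsilon$, then $\alpha\ge1-L^{-c}$, and $\Pr_V(X_t\ne\emptyset)\ge1-(t+1)L^{-c}$ for all $t$.

Extinction thus takes $O(\log n)$ steps in case (a). It takes at least polynomially many steps if (b) applies with $L$ a power of $n$. No better order is possible in general: if $G$ is empty with probability $1/2$, a run of $O(\log n)$ empty snapshots ends the epidemic within polynomial time.

### 3.2. An upper bound

**Proposition 3.4.** In the setting of Theorem 3.2(a), let $T\ge1$, $\theta\in(0,1)$, $L\ge1$, and $S\ne\emptyset$. Put $y=\omega(S)$, $k=y\sqrt L$, $\ell=\sqrt L/y$, and $H=G^{k,\ell}$. Then
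$$E_S\,\omega(X_T)^\theta\le y^\theta\Big[E\|\Pi_T\|^\theta+2T(d+C)^TL^{-\min\{\theta,1-\theta\}/2}\Big]. \tag{2}$$

*Proof.* A *path* is a sequence $v_0,v_1,\dots$ in which, for each $t$, either $v_{t+1}=v_t\in R_t$ or $v_t\to v_{t+1}$ in $G_t$. Let $Y_t$ be the set of endpoints at time $t$ of paths from $S$. Then $X_t\subset Y_t$. By (1), each step multiplies the expected weight of a set of endpoints by at most $1+C$. Put $B=T(d+C)^T$. Every path of length $T$ is of at least one of three kinds.

First, it may use only arcs of the truncations $H_t$. Given the orbits of $G_0,\dots,G_{T-1}$, repeated use of (1) shows that the endpoints of such paths have expected weight at most $|x(S)\Pi_T|\le y\|\Pi_T\|$. By Jensen's inequality, the $\theta$th moment of this weight is at most $y^\theta E\|\Pi_T\|^\theta$.

Second, it may use an arc of some $G_t$ whose head $v$ has $d^-_{G_t}(v)>\ell$. The total weight of such nodes is at most
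$$\ell^{-1}\sum_v\omega_vd^-_{G_t}(v)=(d+\|M(G_t)\|)/\ell .$$
The later steps are independent of $G_t$. Hence the endpoints of these paths have expected weight at most $B/\ell=By/\sqrt L$, and the $\theta$th moment is at most $By^\theta L^{-\theta/2}$.

Third, it may use an arc of some $G_t$ whose tail $u$ has $d^+_{G_t}(u)>k$. By (1), $Ed^+_{G}(u)\le(1+C)\omega_u$. Since $G_t$ is independent of $Y_t$, the event $\mathcal E$ that such a path exists satisfies
$$\Pr(\mathcal E)\le\sum_{t<T}(1+C)\,E\omega(Y_t)/k\le B/\sqrt L .$$
Hölder's inequality gives $E[\omega(Y_T)^\theta 1_{\mathcal E}]\le(By)^\theta(B/\sqrt L)^{1-\theta}$.

The map $z\mapsto z^\theta$ is subadditive, so the three bounds add up to (2). ∎

Every nonempty set has weight between $n^{-1/2}$ and $(dn)^{1/2}$. Hence, if the bracket in (2) is at most $b$ for all $S$, the Markov property gives
$$\Pr\nolimits_S(X_{jT}\ne\emptyset)\le dn\,b^{\,j}\qquad(j\ge0). \tag{3}$$

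*Proof of Theorem 3.2(a).* Let $\lambda=q+r(L)$. We may assume $\lambda<1$. In Proposition 3.4, the matrix $\bar F=EF_0$ satisfies $q\le\rho(\bar F)\le\lambda$ and $\|\bar F\|\le d+C$. Schur triangularization therefore gives $\|\bar F^T\|\le KT^d\lambda^T$. By Jensen's inequality, $E\|\Pi_T\|^\theta\le\|\bar F^T\|^\theta$.

Choose $\theta<1$ so that $z^\theta\le z+\varepsilon/3$ on $[0,1]$. Next choose $T$ so that $KT^d\le(1+\varepsilon/3)^T$. Finally choose $L_0$ so that the second term in the bracket is at most $(\varepsilon/3)^T$. The bracket is then at most $(\lambda+2\varepsilon/3)^T+(\varepsilon/3)^T\le(\lambda+\varepsilon)^T$, and (3) gives $\alpha\le\lambda+\varepsilon$. ∎

### 3.3. A lower bound

We use two elementary facts. First, let $\varphi\ge0$ be a nonzero function of the state with $\varphi(\emptyset)=0$, and let $\lambda\geq 0$. By iteration,
$$E_S\varphi(X_T)\ge\lambda^T\varphi(S)\ \text{ for all }S\quad\Longrightarrow\quad\alpha\ge\lambda. \tag{4}$$
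Second, suppose that some infected nodes carry masses at most $k$, with total mass $u$. Chebyshev's inequality gives
$$\Pr(\text{those not recovering in the next $T$ steps have mass}<q^Tu/2)\le 4k/(q^Tu). \tag{5}$$

**Lemma 3.5.** Let $\lambda,\eta\in(0,1]$ and $y>0$, and let $h:V\to[0,\eta y]$ be nonzero. Suppose that, from every initial state $S$ with $h(S)\le2y/q$,
$$h(X_1)\ge\lambda h(S)+Z-W,$$
where $EZ=0$, $EZ^2\le\eta y\,h(S)$, $W\ge0$, and $EW\le\eta h(S)$. Then $\alpha\ge\lambda-4\sqrt\eta/q$.

*Proof.* Let $\varphi(S)=\min\{h(S),y\}$. If $h(S)>2y/q$, then (5) gives $E_S\varphi(X_1)\ge(1-2\eta)\varphi(S)$.

Otherwise, $h(S)\le2\varphi(S)/q$. Put $\mu=(1-\sqrt\eta)\lambda\varphi(S)$ and $b=y-\mu\ge y\sqrt\eta$. Then
$$\varphi(X_1)\ge\mu+Z-(Z-b)_+-W .$$
Since $(Z-b)_+\le Z^2/(4b)$,
$$E_S\varphi(X_1)\ge\mu-(\sqrt\eta/4+\eta)h(S)\ge(\lambda-4\sqrt\eta/q)\varphi(S).$$
Now apply (4). ∎

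The next lemma shows that a $(k,\ell)$-bounded network acts almost linearly on sets whose weight is much larger than $k$ and much smaller than $1/\ell$.

**Lemma 3.6.** Let the transmission graph contain an exchangeable $(k,\ell)$-bounded graph $H$ with $E\|M(H)\|\le C$. Let $X_0=S$, $U\subset S$, and $z=x(U)$. If a type $\sigma$ satisfies $\omega_\sigma\le k$ and $U\cap V_\sigma=S\cap V_\sigma$, then
$$x_\sigma(X_1)\ge(zF_0)_\sigma+Z_\sigma-W_\sigma,$$
where $EZ_\sigma=0$, $EZ_\sigma^2\le(1+C)k|z|$, $W_\sigma\ge0$, and $EW_\sigma\le C\ell|z|^2$.

*Proof.* Consider the arcs $u\to v$ of $H_0$ with $u\in U$ and $v\in V_\sigma$. Call such an arc *clean* if $u$ is the only element of $U$ among $v$ and its in-neighbors in $H_0$. The heads of clean arcs are distinct and susceptible, so they all become infected.

Let $W_\sigma$ be the sum of $\omega_v$ over the arcs that are not clean. Let $b_u\le k$ be the weight of the out-neighbors of $u$ in $V_\sigma$. Then
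$$x_\sigma(X_1)\ge\omega(U\cap V_\sigma\cap R_0)+\sum_{u\in U}b_u-W_\sigma .$$
The first term is independent of $H_0$. It has mean $qz_\sigma$ and variance at most $k|z|$.

By exchangeability, the joint law of $M(H_0)$ and the other two terms is unchanged if we apply an independent uniform type-preserving permutation to $U$. Do so, and condition on $H_0$. A node $u\in V_\tau$ now belongs to $U$ with probability $p_u=z_\tau\omega_u\le|z|\omega_u$. Two distinct nodes $u,u'$ both belong to $U$ with probability at most $p_up_{u'}$.

It follows that $\sum_{u\in U}b_u$ has conditional mean $(zM(H_0))_\sigma$ and conditional variance at most $\sum_up_ub_u^2\le k(zM(H_0))_\sigma$. A given arc $u\to v$ contributes to $W_\sigma$ with probability at most $p_u|z|d^-_{H_0}(v)\le p_u|z|\ell$. So the conditional mean of $W_\sigma$ is at most $\ell|z|(zM(H_0))_\sigma$. Let $Z_\sigma$ be the sum of the two centered terms, and average over $H_0$. ∎

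*Proof of Theorem 3.2(b).* Let $\bar M=EM(H)$ and $\rho=\rho(\bar M)$. Since $\alpha\ge q$, we may assume $\rho>\varepsilon$. Take $g\ge0$ with $\bar Mg=\rho g$ and $\max_\tau g_\tau=1$, and put $\zeta=\varepsilon/(2C)$.

One of the $d$ intervals $[\zeta^{j+1},\zeta^j)$, $0\le j<d$, contains no entry of $g$. For this $j$, let $J=\{\tau:g_\tau\ge\zeta^j\}$, and let $\hat g$ equal $g$ on $J$ and zero elsewhere. For $\tau\in J$,
$$(\bar M\hat g)_\tau\ge\rho g_\tau-C\zeta^{j+1}\ge(\rho-\varepsilon/2)g_\tau>0 .$$
Thus $(qI+\bar M)\hat g\ge\lambda\hat g$, where $\lambda=\min\{1,q+\rho-\varepsilon/2\}$. Each type $\tau\in J$ has outgoing arcs with positive probability, so $\omega_\tau\le k$.

Put $h_v=\omega_v\hat g_\tau\le k$ for $v\in V_\tau$, and $y=k\sqrt L$. Then $\ell y\le L^{-1/2}$. Let $h(S)\le2y/q$, and let $U$ consist of the nodes of $S$ whose types lie in $J$. The vector $z=x(U)$ satisfies $z\hat g=h(S)$ and $|z|\le\zeta^{-d}h(S)$.

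Summing Lemma 3.6 over $\sigma\in J$ with coefficients $g_\sigma$ gives $h(X_1)\ge\lambda h(S)+Z-W$, where
$$Z=\sum_{\sigma\in J}g_\sigma Z_\sigma,\qquad W=\sum_{\sigma\in J}W_\sigma+|z|\,\|M(H_0)-\bar M\| .$$
These satisfy $EZ^2\le Kk\,h(S)$ and $EW\le K(\ell y+1/L)h(S)$. Lemma 3.5 therefore applies with $\eta=K/\sqrt L$. It gives $\alpha\ge\lambda-\varepsilon/2$ once $L_0$ is large. ∎

### 3.4. Networks with global fluctuations

To prove Theorem 3.3, we need to detect the Lyapunov exponent within a bounded number of steps. The following lemma is proved in Appendix A.

**Lemma 3.7.** There is $T$, depending only on $\varepsilon,d,C,\delta$, such that every $H$ with $E\|M(H)\|\le C$ satisfies
$$E\log\|\Pi_T\|\le(\gamma_H+\varepsilon/2)T,\qquad\max_\tau E\log(\Pi_T)_{\tau\tau}\ge(\gamma_H-\varepsilon/2)T .$$

*Proof of Theorem 3.3.* Fix this $T$. Let $\xi$ denote either $\log\|\Pi_T\|$ or $\log(\Pi_T)_{\tau\tau}$. Then $\xi\ge T\log q$ and $Ee^\xi\le(d+C)^T$. From $e^z\le1+z+z^2e^{|z|}$ we obtain
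$$Ee^{\pm\theta\xi}\le1\pm\theta E\xi+K\theta^2\qquad(0<\theta\le1/2). \tag{6}$$
Fix $\theta\in(0,1/2]$ such that this $K$ satisfies $K\theta\le\varepsilon/4$.

(a) By Lemma 3.7 and (6), every truncation in Proposition 3.4 has $E\|\Pi_T\|^\theta\le1-\theta\varepsilon/4$. For large $L_0$, the bracket in (2) is at most $1-\theta\varepsilon/8$. The assertion follows from (3).

(b) Let $H=G^{k,\ell}$ attain $\gamma(1/L)$. Choose $\tau$ so that $\xi=\log(\Pi_T)_{\tau\tau}$ has mean at least $\varepsilon T/2$. Then $Ee^{-\theta\xi}\le1-\theta\varepsilon/4$.

Let $J=\{\sigma:\omega_\sigma\le\min(k,\ell)\}$. A type outside $J$ has a zero row or a zero column in $M(H)$. Hence $\tau\in J$, and $\xi$ is unchanged if we restrict all matrices to $J$. We restrict all vectors and matrices to $J$ from now on.

*Claim.* For each $\eta\in(0,1)$ there is $A\ge1$, depending only on $\eta,\varepsilon,d,C,\delta$, with the following property. If $u=x_\tau(S)\in[Ak,1/(A\ell)]$, then
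$$\Pr\nolimits_S\big(x_\tau(X_T)\ge(1-\eta)ue^\xi\big)\ge1-\eta .$$

To prove the claim, put $B=(2T(d+C)/\eta)^T$, $\zeta=\eta q^T/(TBd)$, and $y=4Bu/q$. By Markov's inequality, $\max_{t<T}\|F_t\|\le B^{1/T}$ with probability at least $1-\eta/2$. Let $\hat x_t=\min\{x(X_t),Bu\}$, entrywise.

Choose $U\subset X_t$, with all its types in $J$, as follows. If $x_\sigma(X_t)\le y$, keep all infected nodes of type $\sigma$. Otherwise keep a subset of them whose weight lies in $(y-k,y]$. Then $x(U)\ge\hat x_t$ and $|x(U)|\le dy$.

For types of the first kind, apply Lemma 3.6 with the inequalities of Chebyshev and Markov. For the other types, apply (5). The failure probabilities are $O(k/u+\ell u)=O(1/A)$, with constants independent of $A$. Thus, for large $A$, with probability at least $1-\eta/2$,
$$\hat x_{t+1}\ge\min\{\hat x_tF_t,Bu\}-\zeta u\quad\text{entrywise, for all }t<T .$$

Suppose that both events occur. Let $v_t$ be $u$ times row $\tau$ of $\Pi_t$, where $\Pi_0=I$. Its entries are at most $Bu$. The deficit $\Delta_t=|(v_t-\hat x_t)_+|$ satisfies $\Delta_0=0$ and $\Delta_{t+1}\le B^{1/T}\Delta_t+d\zeta u$. Hence $\Delta_T\le\eta q^Tu\le\eta ue^\xi$, which proves the claim.

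Now put $\psi(S)=\min\{1,(Ak/x_\tau(S))^\theta\}$, with $\psi(S)=1$ if $x_\tau(S)=0$. For $u\in[Ak,1/(A\ell)]$ we have $k/u\le\psi(S)/A$. The claim and (5) then give
$$E_S\psi(X_T)\le\psi(S)\Big[(1-\eta)^{-\theta}(1-\theta\varepsilon/4)+\eta(2/q^T)^\theta+4/(Aq^T)\Big].$$
Choose $\eta$ small and then $A$ large, so that the bracket is at most one.

For $u<Ak$, the inequality $E_S\psi(X_T)\le\psi(S)=1$ is trivial. For $u>1/(A\ell)$ we have $k/u\le A/L$, and (5) gives $E_S\psi(X_T)\le KL^{-\theta}$. In all three cases, $\varphi=1-\psi$ satisfies
$$E_S\varphi(X_T)\ge(1-KL^{-\theta})\varphi(S).$$

Finally, $x_\tau(V)=1/\omega_\tau\ge1/\ell$, so $\varphi(V)\ge1-KL^{-\theta}$. Therefore
$$\Pr\nolimits_V(X_t\ne\emptyset)\ge E_V\varphi(X_{tT})\ge(1-KL^{-\theta})^{t+1}.$$
Both assertions follow for $c\le\theta/2$ and large $L_0$. ∎

## 4. Decay rate of the activity-driven A-SIS model

We now return to Definition 2.4. Let $w_i=a_iE[m]$ be the *contact rate* of node $i$, and write $\langle\xi\rangle=n^{-1}\sum_i\xi_i$.

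### 4.1. Bounded contact rates

Let $\Phi(k)=E[m1_{\{m\le k\}}]/E[m]$. This is the fraction of invitations that belong to gatherings of size at most $k$. Define
$$\kappa(p,p')=\rho\begin{pmatrix}p\langle\chi w\rangle&p\langle\chi w^2\rangle\\ p'\langle\pi\rangle&p'\langle\pi w\rangle\end{pmatrix},\qquad
\kappa^*(s)=\max_{k,\ell\ge1,\ k\ell\le s}\kappa(\Phi(k),\Phi(\ell)).$$
Here and in the rest of this subsection, $k$ and $\ell$ are unnormalized sizes. By a rank-two factorization, $\beta\kappa(p,p')$ is the spectral radius of the $n\times n$ matrix with entries
$$P_{ji}(p,p')=\beta(p\chi_jw_j+p'\pi_jw_i)/n .$$
The mean-field value of the decay rate is $q+\beta\kappa(1,1)$. It is the bound of [4] with the corrections for mutual invitations and for the diagonal omitted.

**Theorem 4.1.** For all $\varepsilon,\bar w>0$ there is $L=L(\varepsilon,\bar w,\delta)$ such that, whenever $n\ge L$ and $\max_iw_i\le\bar w$,
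$$\min\{1,\,q+\beta\kappa^*(n/L)\}-\varepsilon\le\alpha\le q+\beta\kappa^*(nL)+\varepsilon .$$

*Proof.* It suffices to prove the bounds with $3\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$.

*Reduction to types.* Sort the nodes by $w_i$ and divide them into $N$ consecutive blocks of nearly equal size. Divide each block in the same way by $\chi_i$, and each resulting block by $\pi_i$. For large $n$, this gives $d=N^3$ types with $1/n\le\omega_\tau^2\le2d/n$.

Round each parameter up, or down, to its extreme value within the type. This changes the parameter by $O(1/N)$ on average over the nodes. For $N$ large in terms of $\varepsilon$ and $\bar w$, it therefore changes $\kappa^*$ by at most $\varepsilon$.

The rounded models have exchangeable transmission graphs, which can be coupled so that $\underline G\subset G\subset\overline G$. Their mean matrices have norm at most $C=1+4d\bar w$. For rounded parameters, $P(p,p')$ is constant on blocks. It has the same spectral radius as the $d\times d$ matrix $\hat P(p,p')$ with entries $(|V_\tau||V_\sigma|)^{1/2}P_{ji}(p,p')$, where $j\in V_\tau$ and $i\in V_\sigma$.

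Take $L_0$ from Theorem 3.2. Below, $B$ is a large integer, and implied constants depend only on $d$ and $\bar w$. We use the uniform continuity of $\rho$ on bounded sets of $d\times d$ matrices.

*Upper bound.* Let $H$ be a truncation of $\overline G$ that attains $r(L_0)$. We may assume that it is not always empty. Its out-degrees and in-degrees are then at most some $k,\ell\ge1$ with $k\ell\le L_0n$.

A node hosts a gathering larger than $Bk$ with probability at most $\bar w/(Bk)$, and it is the tail of at most $k$ arcs of $H$. So $H$ contains on average at most $n\bar w/B$ push arcs from such gatherings. The same bound holds for pull arcs from gatherings larger than $B\ell$. Hence, entrywise,
$$EM(H)\le\hat P(\Phi(Bk),\Phi(B\ell))+O(1/B+1/n).$$
Choose $B$ large, and then $L\ge B^2L_0$ large. Theorem 3.2(a) gives the upper bound.

*Lower bound.* Let $k,\ell\ge1$ with $k\ell\le n/L$. In $\underline G$, consider the push arcs from gatherings of size at most $k$ and the pull arcs from gatherings of size at most $\ell$. Let $D_{\tau\sigma}$ count those from $V_\tau$ to $V_\sigma$, where an arc of both kinds is counted twice. Then
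$$\omega_\tau\omega_\sigma ED_{\tau\sigma}=\hat P(\Phi(k),\Phi(\ell))_{\tau\sigma}+O(1/n).$$
Given Steps 1 and 2 of Definition 2.4, the conditional variance of $D_{\tau\sigma}$ has expectation $O(n)$. The conditional mean is a sum of independent contributions of the nodes as hosts, each at most $k+\ell$ and of mean $O(1)$. Thus $\operatorname{Var}D_{\tau\sigma}=O(n(k+\ell))=O(n^2/L)$.

Form $H$ from these arcs, using only the invitations to guests who receive at most $B$ invitations. Any given invitation is discarded with probability at most $\bar w/B$. The expected number of arcs counted twice is $O(1)$. Consequently,
$$E\|M(H)-\hat P(\Phi(k),\Phi(\ell))\|=O(1/B+L^{-1/2}),$$
and $\nu(H)$ obeys a bound of the same order.

The graph $H$ is exchangeable, with out-degrees at most $k+B$ and in-degrees at most $\ell+B$. So it is $(k',\ell')$-bounded with $k'\ell'\le2d(B+2)^2/L$. Choose $B$ large and then $L$ large. Theorem 3.2(b), applied with $L_0$, gives the lower bound. ∎

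Let $m_*$ and $m_*'$ be independent with distribution function $\Phi$. We call a sequence of size laws *nonresonant* if, for every fixed $L$, as $n\to\infty$,
$$\Pr(m_*>n/L)\to0,\qquad\Pr(n/L<m_*m_*'\le nL)\to0 .$$

**Corollary 4.2.** Fix $\delta$ and $\bar w$, and let the size laws be nonresonant. Uniformly over all other parameters with $\max_iw_i\le\bar w$,
$$\alpha=\min\{1,\,q+\beta\kappa^*(n)\}+o(1).$$

*Proof.* It suffices to show that $\kappa^*(nL)-\kappa^*(n/L)\to0$ for fixed $L$. Let $k,\ell\geq1$ with $n/L<k\ell\le nL$. Then
$$[\Phi(k)-\Phi(k/L^2)]\,[\Phi(\ell)-\Phi(\ell/L^2)]\le\Pr(n/L^5<m_*m'_*\le nL)\to0 .$$
If $k,\ell\ge L^2$, we can therefore divide one of them by $L^2$ while changing its value of $\Phi$ by $o(1)$. If $k<L^2$, then $\ell/L^2>n/L^5$, so $\Phi(\ell/L^2)\to1$ and we can divide $\ell$. The case $\ell<L^2$ is symmetric. The new pair is admissible for $\kappa^*(n/L)$, and $\kappa$ is uniformly continuous. ∎

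### 4.2. Arbitrary activity rates

For constant $m$ with $\sqrt n\ll m\ll n$, no admissible pair has $\Phi(k)=\Phi(\ell)=1$. Therefore
$$\kappa^*(n)=\max\{\langle\chi w\rangle,\langle\pi w\rangle\}.$$
In this regime we can remove the bound on the contact rates, and a third term appears.

**Theorem 4.3.** Fix $\delta\in(0,1)$ and $\beta,c\in(0,1]$. Let $m$ be nonrandom, with $m^2/n\to\infty$ and $\bar m=m/(n-1)\to0$. Define
$$\alpha_\chi=q+\beta\bar m\sum_i\chi_ia_i,\qquad\alpha_\pi=q+\beta\bar m\sum_i\pi_ia_i,$$
$$\Theta=\sum_ia_i^2,\qquad T=\Big\lceil\frac{\log(m^2/n)}{\log(1/q)}\Big\rceil .$$
Uniformly over all $a_i\in(0,1]$ and $\chi_i,\pi_i\in[c,1]$,
$$\alpha=\min\big\{1,\ \max\{\alpha_\chi,\ \alpha_\pi,\ \Theta^{1/T}\}\big\}+o(1).$$

*Proof.* We prove the upper bound and then one lower bound for each term.

*Upper bound.* Fix $\varepsilon>0$, let $\lambda=\max\{\alpha_\chi,\alpha_\pi,\Theta^{1/T}\}+\varepsilon$, and assume $\lambda<1$. Let $Y_t\supset X_t$ be as in Proposition 3.4.

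A *burst* is a pair $(j,t)$ such that $j\in Y_t$ is an outgoing host at time $t$. Its *cluster* $\Gamma_s$, $s\ge1$, is the set of nodes reached at time $t+s$ from the heads of its push arcs, by paths all of whose arcs are pull arcs. Given that $j$ is an outgoing host at time $t$, the cluster is independent of the past. Define
$$u_s=\beta\bar m\max_jE\,\pi(\Gamma_s),\qquad b_s=\max_jE\sum_{i\in\Gamma_s}\chi_ia_i .$$
Then $u_1\le2m^2/n$ and $b_1\le\alpha_\chi-q$. Node $i$ receives a pull arc from $\Gamma_s$ with probability at most $a_i\min\{1,u_s\}$. Hence
$$u_{s+1}\le qu_s+(\alpha_\pi-q)\min\{1,u_s\},\qquad b_{s+1}\le qb_s+\Theta\min\{1,u_s\}.$$

The first recursion gives $u_{T+1}\le q^Tu_1+1\le3$, and then $u_s\le3\alpha_\pi^{s-T-1}$ for $s>T$. Thus $\sum_s\lambda^{-s}\min\{1,u_s\}\le(T+3/\varepsilon)\lambda^{-T}$. The second recursion now yields
$$\sum_{s\ge1}\lambda^{-s}b_s\le\frac{\alpha_\chi-q+(T+3/\varepsilon)\Theta\lambda^{-T}}{\lambda-q}.$$
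Since $\Theta\lambda^{-T}\le(1-\varepsilon)^T$ and $T\to\infty$, this is less than one for large $n$.

Along paths that use only pull arcs, the expected $\pi$-mass is multiplied by at most $\alpha_\pi$ per step. Such paths, from any set, thus have on average at most $(n/c)\alpha_\pi^s$ endpoints after $s$ steps.

Let $z_t$ be the expected number of bursts at time $t$. Splitting each path at its last arc that is not a pull arc, if there is one, gives
$$z_t\le\frac nc\alpha_\pi^t+\sum_{s=1}^tz_{t-s}b_s,\qquad E[\#Y_t]\le\frac nc\Big(\alpha_\pi^t+\sum_{s=1}^tz_{t-s}\alpha_\pi^{s-1}\Big).$$
The first inequality implies $\sum_t\lambda^{-t}z_t<\infty$. The second then implies $\alpha\le\lambda$.

*The term $\alpha_\chi$.* Let $\lambda=\min\{1,\alpha_\chi\}$. Mark each outgoing host independently with probability $\vartheta\le1$, chosen so that $h_j=\vartheta\chi_ja_j$ satisfies $\beta\bar m\,h(V)=\lambda-q$.

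For $j\in S$, let $D_j$ be the $h$-mass of the heads of the push arcs of $j$ if $j$ is marked, and zero otherwise. The $D_j$ are independent, with $ED_j\ge(\lambda-q-\bar m)h_j$ and $ED_j^2\le2h_j$.

A given node receives a marked arc from $j$ with probability at most $\beta\bar mh_j$, independently over $j$. So heads lying in $S$ account for expected mass at most $\bar m\,h(S)^2$. Repeated heads account for at most $h(V)(\beta\bar m\,h(S))^2\le\bar m\,h(S)^2$. Adding the nodes that do not recover, we obtain $h(X_1)\ge\lambda h(S)+Z-W$, with $W\geq0$ and
$$EZ=0,\qquad EZ^2\le3h(S),\qquad EW\le\bar m\,h(S)+2\bar m\,h(S)^2. \tag{7}$$
Lemma 3.5 with $y=\bar m^{-1/2}$ and $\eta=5\bar m^{1/2}/q$ gives $\alpha\ge\lambda-o(1)$.

*The term $\alpha_\pi$.* Let $\lambda=\min\{1,\alpha_\pi\}$ and $h=\pi$. Mark each host with probability $\vartheta\le1$, chosen so that $\beta\bar m\vartheta\sum_i\pi_ia_i=\lambda-q$. Put $b=\beta\bar m\,h(S)$.

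By the Bonferroni inequalities, a node $i\notin S$ is marked and receives a pull arc from $S$ with probability between $\vartheta a_i(b-b^2)$ and $\vartheta a_ib$. These events are independent. The mass of such nodes therefore has mean at least $(\lambda-q)h(S)-2\bar m\,h(S)^2$ and variance at most $h(S)$. So (7) holds again, and $\alpha\ge\lambda-o(1)$.

*The term $\Theta^{1/T}$.* Below, $c_1,c_2,c_3>0$ depend only on $\beta,\delta,c$, and $n$ is large. Put $c_1=\min\{\beta,q\}/2$, and call a state *large* if it has at least $c_1m$ nodes. Note that $mq^T\ge qn/m\to\infty$. Starting from a large state, (5) shows that $X_T$ has at least $c_1qn/(2m)$ nodes with probability at least $1/2$.

Condition on such an $X_T$. An infected node remains infected with probability $q$. A susceptible node $i$ receives a pull arc from $X_T$ with probability at least $a_i(1-e^{-c_1q/2})c\beta$. These events are independent over the nodes, and the event for node $i$ has probability at least $c_2a_i$.

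At time $T+1$, node $i$ is an outgoing host with probability at least $ca_i$. Hence some infected node is then an outgoing host with probability at least $1-e^{-cc_2\Theta}$. Fix one such host. Each of its $m$ guests is infected at time $T+2$, through an open pair from this host or by not recovering, with probability at least $2c_1$, independently. So $X_{T+2}$ is large with conditional probability at least $1/2$.

Applying (4) to the indicator of the large states gives $\alpha^{T+2}\ge c_3\min\{1,\Theta\}$. Since $T\to\infty$, we conclude that $\alpha\ge\min\{1,\Theta^{1/T}\}-o(1)$. ∎

## 5. Cost-optimal adaptations

### 5.1. Problem statement

As in [1], the parameters $\chi_i$ and $\pi_i$ range over given closed intervals in $(0,1]$ and cost $f_i(\chi_i)$ and $g_i(\pi_i)$. We assume that each cost function is a posynomial up to an additive constant, and that the budget $\bar C$ admits a feasible allocation. The objective is now the decay rate itself.

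**Problem 5.1.** Minimize $\alpha$ subject to the interval constraints and $\sum_i(f_i(\chi_i)+g_i(\pi_i))\le\bar C$.

### 5.2. Cost-constrained optimal resource allocation

A geometric program minimizes a posynomial under constraints of the form posynomial $\le1$. It becomes convex in logarithmic variables [15].

**Theorem 5.2.** Consider the following geometric program in the positive variables $\lambda,\chi_i,\pi_i,\zeta_k$:
$$\begin{aligned}
\text{minimize}\quad&\lambda\\
\text{subject to}\quad&\text{the constraints of Problem 5.1},\\
&\Phi(k)\big(\langle\chi w\rangle+\zeta_k\langle\chi w^2\rangle\big)\le\lambda,&&k=1,\dots,n,\\
&\Phi(n/k)\big(\langle\pi w\rangle+\zeta_k^{-1}\langle\pi\rangle\big)\le\lambda,&&k=1,\dots,n.
\end{aligned}$$
Assume that the hypotheses of Corollary 4.2, or those of Theorem 4.3, hold for all feasible allocations. Then any feasible point whose objective is within $o(1)$ of the infimum has a decay rate within $o(1)$ of the optimum of Problem 5.1.

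*Proof.* The last two families of constraints are posynomial constraints after division by $\lambda$. Every nonnegative $2\times2$ matrix $A$ satisfies
$$\rho(A)=\inf_{\zeta>0}\max\{A_{11}+\zeta A_{12},\ A_{22}+\zeta^{-1}A_{21}\}.$$
For fixed $(\chi,\pi)$, the infimum of the feasible $\lambda$ is therefore $\max_{1\le k\le n}\kappa(\Phi(k),\Phi(n/k))$. This equals $\kappa^*(n)$, because $\Phi$ jumps only at integers and $\kappa$ is nondecreasing in both arguments.

Under either set of hypotheses, $\alpha$ is within a uniform $o(1)$ of a nondecreasing $1$-Lipschitz function of $\kappa^*(n)$. This function does not depend on $(\chi,\pi)$, since $\Theta$ and $T$ do not. The assertion follows. ∎

## 6. Examples

**Two mechanisms that must be used together.** Let $m$ be constant with $\sqrt n\ll m\ll n$, and let $w_i=w$ for all $i$. The mean-field value and the true decay rate are, respectively,
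$$q+\beta w(\langle\chi\rangle+\langle\pi\rangle)\qquad\text{and}\qquad\min\{1,\,q+\beta w\max(\langle\chi\rangle,\langle\pi\rangle)\}+o(1).$$
Investing in only one mechanism therefore has no effect on the decay rate in the limit.

For instance, take the intervals $[1/4,1]$, the costs $f_i=\chi_i^{-1}-1$ and $g_i=9(\pi_i^{-1}-1)$, and $\bar C=2n$. Minimizing the mean-field value gives $(\chi_i,\pi_i)=(1/3,1)$, whereas minimizing $\kappa^*(n)$ gives $(5/6,5/6)$. If $\delta<\beta w<6\delta/5$, the first allocation has $\alpha\to1$. The second has $\alpha\to q+5\beta w/6<1$.

**Power-law activities.** Let $m=\lfloor n^{2/3}\rfloor$, $\chi_i=\pi_i=1$, and $w_i=w_0(n/i)^{5/9}$. These are the quantiles of a power law with exponent $2.8$, the exponent used in [1]. Then $\Theta\asymp n^{-2/9}$, and Theorem 4.3 gives
$$\alpha\to\min\big\{1,\ \max\{q+9\beta w_0/4,\ q^{2/3}\}\big\}.$$
The mean-field value diverges like $n^{1/18}$. Yet for small $w_0$ the true decay rate tends to $(1-\delta)^{2/3}$. No adaptation with parameters bounded away from zero lowers this limit.

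**Gatherings of all sizes.** Let $\Pr(m=j)\propto j^{-2}$ for $1\le j<n$, with bounded contact rates and no adaptation. Then $\Phi(n^x)\to x$ uniformly on $[0,1]$, so the size laws are nonresonant. Moreover,
$$2\kappa(x,1-x)=\langle w\rangle+\sqrt{\langle w\rangle^2+4x(1-x)(\langle w^2\rangle-\langle w\rangle^2)},$$
which is maximal at $x=1/2$. Thus $\kappa^*(n)=\frac12(\langle w\rangle+\sqrt{\langle w^2\rangle})+o(1)$. The threshold for $\beta/\delta$ is twice the mean-field threshold $1/(\langle w\rangle+\sqrt{\langle w^2\rangle})$ of [2].

## 7. Conclusion

For i.i.d. exchangeable snapshots with boundedly many types and a bounded mean matrix, degree truncations locate the epidemic threshold. When their edge counts concentrate, they also locate the decay rate. In both cases the upper and lower criteria differ only by a small error and a constant factor in the degree product. For the activity-driven A-SIS model, we obtained explicit decay rates and asymptotically optimal allocations in the regimes of Corollary 4.2 and Theorem 4.3.

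The bounds need not meet in resonant cases such as $m\asymp\sqrt n$ or $m\asymp n$. Those cases remain open, as do the exact subcritical decay rate under global fluctuations and the extension to snapshots that are correlated in time.

## Appendix A. Proof of Lemma 3.7

Let $\mathcal P$ be the set of laws of $d\times d$ matrices $F$ with $F\ge qI$ entrywise and $E\|F\|\le d+C$. This set is weakly compact. For products of i.i.d. matrices with a law in $\mathcal P$, put
$$u_T=\tfrac1TE\log\|\Pi_T\|,\qquad l_T=\tfrac1T\max_\tau E\log(\Pi_T)_{\tau\tau}\le u_T .$$
The logarithms are bounded below, and their exponentials have bounded means. They are thus uniformly integrable, so $u_T$ and $l_T$ are continuous on $\mathcal P$.

The norm is submultiplicative, and diagonal entries are supermultiplicative. Hence, along $T=2^j$, the sequence $u_T$ decreases to the Lyapunov exponent $\gamma$, and $l_T$ increases to some $\gamma_*\le\gamma$. If $\gamma_*=\gamma$ for every law, Dini's theorem shows that $u_T-l_T\to0$ uniformly on $\mathcal P$, which proves the lemma.

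Fix a law. By Kingman's subadditive ergodic theorem [16], $t^{-1}\log\|\Pi_t\|$ and each $t^{-1}\log(\Pi_t)_{\tau\tau}$ converge to constants, almost surely and in mean. The first limit is $\gamma$, and the others are at most $\gamma_*$. Therefore, almost surely and uniformly in $0\le s\le t\le T$,
$$(F_s\cdots F_{t-1})_{\tau\tau}\le(\Pi_t)_{\tau\tau}/(\Pi_s)_{\tau\tau}\le e^{\gamma_*(t-s)+o(T)} .$$
Also, $\max_{t<T}\|F_t\|\le e^{o(T)}$ almost surely.

Expand $\|\Pi_T\|$ as a sum over sequences of types. Cut each sequence at its last visit to its initial type, take one step, cut at the last visit to the type just reached, and continue in this way. This produces at most $d$ closed segments, joined by at most $d-1$ single steps. The number of choices for the cutting times and their types is polynomial in $T$. By the two preceding bounds, each choice contributes at most $e^{\gamma_*T+o(T)}$. Hence $\gamma\le\gamma_*$. ∎
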